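# Noise and Averaging: Faster Private Convergence to Second-Order Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private algorithms for finding second-order stationary points of a non-convex empirical risk. Let $\kappa=\sqrt d/(n\varepsilon)$. Avdiukhin, Dinitz, Fan and Yaroslavtsev showed that noisy SGD without clipping reaches accuracy $\tilde O(\kappa^{1/2})$, even if the individual losses are neither Lipschitz nor smooth. We show that, under the same assumptions, averaging its iterates gives accuracy $\tilde O(\kappa^{4/7})$. For constant step size and the usual noise calibration, no post-processing of the iterates achieves a better exponent.

When the individual losses are smooth, the best known efficient algorithms give gradient norm $\tilde O(\kappa^{2/3})$ and negative curvature $\tilde O(\kappa^{1/3})$. We keep this gradient norm and reduce the negative curvature to $\tilde O(\kappa^{2/5})$.

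## 1 Introduction

Models trained on personal data can reveal that data. Differential privacy [DMNS06] limits this risk by requiring that no single record have much effect on the distribution of the trained model. The basic training problem is empirical risk minimization (ERM),
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),$$
where the loss $f_i$ is determined by the $i$-th record. The standard private method for it is SGD with Gaussian noise [BST14, ACG+16].

For non-convex $f$, a natural goal is a second-order stationary point (SOSP). This is a point with gradient norm below $\alpha$ and all Hessian eigenvalues above $-\gamma$. If the Hessian is $\rho$-Lipschitz, one usually takes $\gamma=\sqrt{\rho\alpha}$ and speaks of an $\alpha$-SOSP. Private rates are expressed through
$$\kappa:=\frac{\sqrt d}{n\varepsilon}.$$

Avdiukhin et al. [ADFY24] proved that noisy SGD achieves $\alpha=\tilde O(\kappa^{1/2})$ when only the average $f$ is smooth. Variance reduction achieves $\alpha=\tilde O(\kappa^{2/3})$ [GLOT23], but it needs every $f_i$ to be smooth. This leaves two questions.

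> *What is the true rate of noisy SGD? And with smooth losses, must the curvature tolerance be as large as the square root of the gradient tolerance?*

### 1.1 Our Results

We answer the first question with matching bounds.

**Theorem 1.1** (Informal, see Theorems 3.3 and 3.4). *Under the assumptions of [ADFY24], noisy SGD without clipping is $(\varepsilon,\delta)$-differentially private, and an average of consecutive iterates is w.h.p. an $\alpha$-SOSP for $\alpha=\tilde O(\kappa^{4/7})$. For constant step size and the usual noise calibration, the exponent $4/7$ is optimal among all output rules based on the iterates.*

The answer to the second question is no.

**Theorem 1.2** (Informal, see Theorem 4.1). *If each loss is also smooth, a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm w.h.p. finds $x$ with*
$$\|\nabla f(x)\|=\tilde O(\kappa^{2/3}),\qquad \lambda_{\min}(\nabla^2f(x))\ge-\tilde O(\kappa^{2/5}).$$

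The table compares these with the best bounds we know of in each setting. It omits logarithms and regularity constants, and $\alpha_0=d^{2/3}/(n\varepsilon)$.

| Setting | Reference | Gradient | Curvature |
|---|---|---|---|
| Only $f$ smooth, polynomial time | [ADFY24] | $\kappa^{1/2}$ | $\kappa^{1/4}$ |
| | **Theorem 3.3** | $\kappa^{4/7}$ | $\kappa^{2/7}$ |
| Each $f_i$ smooth, polynomial time | [GLOT23] | $\kappa^{2/3}$ | $\kappa^{1/3}$ |
| | **Corollary 4.2(a)** | $\kappa^{2/3}$ | $\kappa^{2/5}$ |
| Each $f_i$ smooth, exponential time, $d\le n\varepsilon$ | [LUW24] | $\alpha_0$ | $\alpha_0^{1/2}$ |
| | **Corollary 4.2(b)** | $\alpha_0$ | $\alpha_0^{3/5}$ |

**Averaging is necessary.** The guarantee of [ADFY24] concerns the iterates themselves. We show that its exponent $1/2$ is tight for them, already on quadratics.

**Dependence on smoothness.** The accuracy in Theorem 1.1 depends only logarithmically on the smoothness constant. The output is selected by inspecting the iterates, so selection needs no Hessians and no further access to the data.

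**What we do not improve.** For smooth losses, our gradient exponent remains $2/3$. Our lower bound concerns noisy SGD only. For general private algorithms the best known lower bound is $\Omega(\kappa)$ [ABG+23].

### 1.2 Technical Overview

**Noisy SGD.** Privacy noise moves the iterates along directions of high curvature, which makes their gradients large. This effect is nearly linear, so it cancels in an average: for points in a ball of radius $r$, the gradient at their average is within $O(\rho r^2)$ of their average gradient. We can therefore let the noise move the iterates by about $\sqrt{\alpha/\rho}$.

This observation, and the rule of averaging a stretch of iterates that stays in a ball, are due to Fang, Lin and Zhang [FLZ19] in the non-private setting. Their analysis assumes smooth individual losses. We give a different proof that avoids this assumption. We subtract from the iterates a damped linear response to the noise, and show that what remains is gradient descent with a small error. The error grows with the negative curvature, but the time spent near a point shrinks in the same proportion.

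**Smooth losses.** Reaching curvature $-\gamma$ can take $\gamma^{-3}$ escape steps of length $\gamma$. Tracking the gradient along a path of length $\gamma^{-2}$ uses a fraction $\kappa^2\alpha^{-2}\gamma^{-2}$ of the privacy budget. At $\alpha=\kappa^{2/3}$ this forces $\gamma\ge\kappa^{1/3}$.

We track the gradient with anchors at geometrically increasing scales, and refresh an anchor only when the *net displacement* from it is large. Escape steps have random signs, so their displacements largely cancel. The cost falls to $\kappa^2\alpha^{-2}\gamma^{-1}$. The bottleneck is then finding the escape directions, which costs $\kappa^2\gamma^{-5}$.

### 1.3 Related Work

**Private stationary points.** For smooth Lipschitz losses, the first-order rate $\kappa^{2/3}$ is due to [ABG+23, TC22]. Second-order rates include $\kappa^{1/2}$ [WCX19, GW23], $(d/(n\varepsilon))^{4/7}$ by a trust-region method [WX20], and $\kappa^{2/3}$ [GLOT23]. Lowy et al. [LUW24] improve the last rate for $d<n\varepsilon$ by an exponential-time warm start.

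Population guarantees appear in [GLOT23, LT24, TZY+25]. Tao et al. [TZY+25] also use the movement of the iterates to avoid private selection. They target $\gamma=\sqrt{\rho\alpha}$ in view of a lower bound of [YCKB19]. That bound concerns adversarial gradient errors and does not apply here.

**Non-private methods.** Our escape lemma adapts the coupling of [JNG+21], which is also used in [ADFY24]. Negative-curvature steps with random signs are standard [CR19, AZ18]. Arjevani et al. [ACD+20] combine them with variance reduction, and their upper bound contains the term $\alpha^{-2}\gamma^{-2}$ discussed above. Our anchors draw on tree aggregation [DNPR10] and on the drift-triggered refreshes of [GLOT23]. Our curvature search is a noisy power method in the spirit of [HP14]. Theorem 3.4 is related to the lower bounds for SGD in [DS20].

**Roadmap.** Section 2 gives the definitions and tools. Section 3 treats noisy SGD, and Section 4 treats smooth losses. Appendices A–C contain the remaining proofs.

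## 2 Preliminaries

Norms are Euclidean or operator norms. For a symmetric matrix $H$, the matrix $H_+$ is obtained by replacing its negative eigenvalues with zero. Throughout, $n\ge2$, $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1)$.

**Definition 2.1.** An algorithm $\mathbb A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathbb A(D)\in O]\le e^\varepsilon\,\mathbb P[\mathbb A(D')\in O]+\delta$ for all events $O$ and all datasets $D,D'$ that differ by replacing one record.

**Definition 2.2.** A point $x$ is an $(\alpha,\gamma)$-SOSP if $\|\nabla f(x)\|<\alpha$ and $\lambda_{\min}(\nabla^2f(x))>-\gamma$. An $\alpha$-SOSP is an $(\alpha,\sqrt{\rho\alpha})$-SOSP.

**Assumption 1.** The function $f$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $f(x_0)-\inf f\le f_{\max}$.

**Assumption 2.** For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le G$.

Both follow from the assumptions of [ADFY24]. In particular, their condition $\frac1n\sum_i\exp(\|\nabla f_i(x)-\nabla f(x)\|^2/\sigma^2)<e$ gives Assumption 2 with $G=\sigma\sqrt{1+\ln n}$.

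As in [ADFY24], privacy is asserted over the datasets that satisfy the assumptions on the losses. Our privacy proofs do not use Assumption 1. If all possible losses are $G/2$-Lipschitz, every dataset satisfies Assumption 2. Two neighboring datasets share a record, so
$$\text{any two losses in }D\cup D'\text{ have gradients within }4G\text{ of each other at every point.}\tag{1}$$

Given targets $\alpha,\gamma$ and a failure probability $\beta$, set $F=f_{\max}+\alpha^2/\gamma$ and
$$\iota=\left\lceil C\ln\Big(2+\frac d{\delta\beta}+\frac L\gamma+\frac G\alpha+\frac{LF}{\alpha^2}+\frac{\rho^2F}{\gamma^3}\Big)\right\rceil,$$
where $C$ is a sufficiently large absolute constant. The notation $\tilde O$ hides powers of $\iota$.

We use three standard facts.

* **(P1)** For $\varepsilon_0<1$, adding $\mathcal N(0,\Delta^2I)$ to a query of $\ell_2$-sensitivity $S$ is $(\varepsilon_0,\delta_0)$-DP if $\Delta>S\sqrt{2\ln(1.25/\delta_0)}/\varepsilon_0$ [DR14].
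* **(P2)** Running an $(\varepsilon_0,\delta_0)$-DP mechanism on a uniformly random subset of $B$ records is $(\frac Bn(e^{\varepsilon_0}-1),\delta_0)$-DP [BBG18].
* **(P3)** For any $\delta'>0$, the adaptive composition of $T$ mechanisms that are each $(\varepsilon_1,\delta_0)$-DP is $(\varepsilon_1\sqrt{2T\ln(1/\delta')}+T\varepsilon_1(e^{\varepsilon_1}-1),\,T\delta_0+\delta')$-DP [DR14].

We also need a concentration bound, proved in Appendix A by the method of [Pin94]. Let $\phi_\mu(u)=\cosh(\mu\|u\|)$. Call a random vector $X$ *$s$-tame* if $\mathbb E\phi_\mu(u+X)\le e^{\mu^2s^2}\phi_\mu(u)$ for all $u$ and all $\mu>0$. For sums of independent vectors, the values of $s^2$ add.

**Lemma 2.3.**

(a) *A mean-zero vector with $\|X\|\le s$ is $s$-tame. A centered Gaussian with covariance $\Sigma$ is $\sqrt{\operatorname{tr}\Sigma/2}$-tame. Under Assumption 2, the error of a minibatch gradient of size $B$ is $G/\sqrt B$-tame.*

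(b) *Let $u_0=0$ and $u_{t+1}=M_tu_t+X_t$. Suppose that $M_t$ is determined by the past, $\|M_t\|\le q\le1$, and $X_t$ is $s$-tame given the past. Then for each $t$,*
$$\mathbb P\Big[\|u_t\|^2>\iota s^2\sum_{j=0}^{t-1}q^j\Big]\le2e^{-\iota/4}.$$

## 3 Algorithm and Analysis

In this section $\gamma=\sqrt{\rho\alpha}$, and the parameters are
$$\eta=\frac1{L+\gamma},\qquad \tau=\Big\lceil\frac{4\iota^2}{\eta\gamma}\Big\rceil,\qquad r=\frac{\gamma}{\rho\iota^2},\qquad b=\frac r{\iota^3},\qquad \Delta^2=\frac{b^2\gamma}{\iota\eta d},$$
$$W=\Big\lceil\frac{40f_{\max}\eta\tau}{r^2}\Big\rceil,\qquad T=W\tau,\qquad B=\min\Big\{n,\Big\lceil\frac{\iota^2G^2}{\Delta^2}\Big\rceil\Big\}.$$
Note that $4\iota^2\le\eta\gamma\tau\le5\iota^2$.

> **Algorithm 1: Noisy SGD with averaging**
>
> 1. For $t=0,\dots,T-1$, draw a uniformly random set $\mathcal B_t$ of $B$ records and $\xi_t\sim\mathcal N(0,\Delta^2I)$. Set $x_{t+1}=x_t-\eta\big(\frac1B\sum_{i\in\mathcal B_t}\nabla f_i(x_t)+\xi_t\big)$.
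> 2. For $0\le j<W$, call window $j$ *quiet* if $\|x_t-x_{j\tau}\|\le3r$ for all $j\tau\le t\le(j+1)\tau$.
> 3. Return $\bar x_j=\frac1\tau\sum_{t=j\tau}^{(j+1)\tau-1}x_t$ for the first quiet window $j$. If there is none, return $x_0$.

Step 1 is the iteration studied in [ADFY24]. Steps 2 and 3 do not access the data.

### 3.1 Privacy Analysis

**Theorem 3.1.** *Under Assumption 2, if $n\varepsilon\ge2\iota G\sqrt T/\Delta$, then the whole sequence $(x_t)_{t\le T}$ is $(\varepsilon,\delta)$-DP.*

*Proof.* Put $\delta_0=\delta/(2T)$ and $\varepsilon_0=\sqrt\iota\,G/(B\Delta)$. Then $\varepsilon_0<1$. For $B<n$ this follows from $B\Delta\ge\sqrt B\Delta\ge\iota G$, and for $B=n$ it follows from the hypothesis.

By (1), a minibatch gradient has sensitivity at most $4G/B$. Since $\iota>32\ln(1.25/\delta_0)$, (P1) shows that a step is $(\varepsilon_0,\delta_0)$-DP with respect to its batch. By (P2), it is $(\varepsilon_1,\delta_0)$-DP with respect to the dataset, where
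$$\varepsilon_1=\frac{2B\varepsilon_0}{n}=\frac{2\sqrt\iota\,G}{n\Delta}\le\frac{\varepsilon}{\sqrt{\iota T}}.$$
Now apply (P3) with $\delta'=\delta/2$. ∎

### 3.2 Overview of the Convergence Proof

**Theorem 3.2.** *Under Assumptions 1 and 2, with probability at least $1-\beta$, at least half of the windows are quiet, and $\bar x_j$ is an $\alpha$-SOSP for every quiet window $j$.*

The proof, in Appendix A, has three parts. Near a point with an eigenvalue below $-\gamma/2$, the iterates leave the ball of radius $3r$ within one window (Lemma A.1). The average of a quiet window therefore has little negative curvature, and it also has a small gradient (Lemma A.2). Finally, each fast exit from a ball of radius $r$ lowers the objective along an auxiliary sequence, which limits the number of windows that are not quiet (Lemma A.3).

### 3.3 Combining Privacy and Convergence

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, and suppose that*
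$$\alpha\ge\iota^9\Big(G\kappa+\big(\rho f_{\max}^2G^4\kappa^4\big)^{1/7}\Big).$$
*Then Algorithm 1 is $(\varepsilon,\delta)$-DP and returns an $\alpha$-SOSP with probability at least $1-\beta$.*

*Proof.* By Theorem 3.2, it suffices to check the hypothesis of Theorem 3.1. Since $b\gamma=\alpha/\iota^5$,
$$\frac T{\Delta^2}=\frac{W\iota d\cdot\eta\gamma\tau}{(b\gamma)^2}\le\frac{5\iota^{13}Wd}{\alpha^2},\qquad W\le1+\frac{200\,\iota^6f_{\max}\sqrt\rho}{\alpha^{3/2}}.$$
Hence
$$\frac{4\iota^2G^2T}{\Delta^2n^2\varepsilon^2}\le\frac{20\,\iota^{15}G^2\kappa^2}{\alpha^2}+\frac{4000\,\iota^{21}G^2\kappa^2f_{\max}\sqrt\rho}{\alpha^{7/2}}\le\frac{20}{\iota^3}+\frac{4000}{\iota^{10}}\le1.\qquad∎$$

In the main regime, where $\gamma\le L$ and $\alpha^{3/2}\le f_{\max}\sqrt\rho$, the number of individual gradient evaluations is
$$TB=\tilde O\big(Lf_{\max}\alpha^{-2}+dG^2f_{\max}\sqrt\rho\,\alpha^{-7/2}\big).$$

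### 3.4 Tightness for Noisy SGD

The noise calibrations of Theorem 3.1 and of [ADFY24] both satisfy $d\Delta^2\ge\omega^2T$ with $\omega=\Omega(G\kappa)$. The next theorem covers every such calibration. It is proved in Appendix B.

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Run Step 1 of Algorithm 1 with any $B$, any $\eta\le1/L$, any $T\le e^{d/8}/5$, and any $\Delta$ with $d\Delta^2\ge\omega^2T$.*

(a) *There is an instance satisfying Assumptions 1 and 2 on which, with probability at least $4/5$,*
$$\min_{t\le T}\|\nabla f(x_t)\|\ge c\min\big\{(Lf_{\max}\omega^2)^{1/4},\ (Lf_{\max})^{1/2}\big\}.$$

(b) *For every randomized rule that maps $(x_0,\dots,x_T)$ to a point $\hat x$, there is such an instance on which, with probability at least $2/5$,*
$$\|\nabla f(\hat x)\|\ge c\min\big\{(\rho f_{\max}^2\omega^4)^{1/7},\ (\rho f_{\max}^2)^{1/3},\ L^2/\rho\big\}.$$

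For small $\kappa$, part (b) matches Theorem 3.3 in each of $\kappa,G,\rho,f_{\max}$, up to logarithms.

## 4 Better Curvature for Smooth Losses

**Assumption 3.** Each $f_i$ is twice differentiable, and $\|\nabla^2f_i(x)\|\le L$ for all $x$.

Assumptions 1–3 follow from those of [GLOT23]. In this section $\alpha$ and $\gamma$ are independent. Let $r_k=2^k\alpha/(8L)$, and let $K\ge0$ be the least integer with $Lr_K\ge G$. Note that $K+1\le\iota$. Set
$$\eta=\frac1{L+\gamma},\qquad J=\Big\lceil\frac{2\iota}{\eta\gamma}\Big\rceil,\qquad h=\frac\gamma{4\rho},\qquad \Delta_1=\frac{\alpha}{\iota^2\sqrt d},\qquad \Delta_2^2=\frac\gamma{4\iota\eta d}.$$

The algorithm keeps anchors $a_0,\dots,a_K$ and estimates $g_k$ of $\nabla f(a_k)$. Square brackets mark its noisy releases, which are its only accesses to the data. Each release uses fresh noise.

> **Algorithm 2: Private descent with multiscale anchors**
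>
> Start at $x=x_0$ and repeat the following round.
>
> 1. **Refresh.** For $k=K,\dots,0$, if this is the first round or $\|x-a_k\|>r_k$, set $a_k=x$ and
> $$g_k=\begin{cases}[\nabla f(x)+\mathcal N(0,\Delta_1^2I)]&k=K,\\ g_{k+1}+[\nabla f(x)-\nabla f(a_{k+1})+\mathcal N(0,\Delta_1^2I)]&k<K.\end{cases}$$
> 2. **Gradient step.** If $\|g_0\|>\alpha/2$, set $x\leftarrow x-\frac{\alpha}{4L}\frac{g_0}{\|g_0\|}$ and end the round.
> 3. **Curvature search.** Otherwise set $w_0=0$ and iterate
> $$w_{j+1}=(1-\eta\gamma/2)\,w_j-\eta\,[\nabla^2f(x)w_j+\mathcal N(0,\Delta_2^2I)]$$
> until $\|w_j\|>1$ or $j=J$.
> 4. **Escape step.** If $\|w_j\|>1$, let $v=w_j/\|w_j\|$, draw a uniform sign $\chi$, and set $x\leftarrow x+\chi hv$. Otherwise return $x$.
>
> **Budget.** A refresh at level $k$ is charged $\big(4\min\{G,Lr_k\}/(n\Delta_1)\big)^2$. A release in Step 3 is charged $\big(2L/(n\Delta_2)\big)^2$. If the next release would take the total charge above $\varepsilon^2/\iota$, abort and return $x$.

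**Theorem 4.1.** *Under Assumptions 2 and 3, Algorithm 2 is $(\varepsilon,\delta)$-DP. Suppose also that Assumption 1 holds and $\iota^9\kappa^2\Psi\le1$, where*
$$\Psi=\frac{G^2}{\alpha^2}+\frac{LGF}{\alpha^3}+\frac{L^2F}{\alpha^2\gamma}+\frac{L^2}{\gamma^2}+\frac{L^2\rho^2F}{\gamma^5}.$$
*Then, with probability at least $1-\beta$, it returns an $(\alpha,\gamma)$-SOSP within $\tilde O(1+LF/\alpha^2+\rho^2F/\gamma^3)$ rounds.*

The proof is in Appendix C.

**Corollary 4.2.** *Let Assumptions 1–3 hold. Treat $G,L,\rho,f_{\max}$ as constants, and let $\kappa\le1$.*

(a) *Algorithm 2 w.h.p. finds an $(\tilde O(\kappa^{2/3}),\tilde O(\kappa^{2/5}))$-SOSP.*

(b) *Suppose in addition, as in [LUW24], that the losses are $O(1)$-Lipschitz, that a minimizer lies in a known ball of constant radius, and that $d\le n\varepsilon$. Then an exponential-time $(\varepsilon,\delta)$-DP algorithm w.h.p. finds an $(\tilde O(\alpha_0),\tilde O(\alpha_0^{3/5}))$-SOSP, where $\alpha_0=d^{2/3}/(n\varepsilon)$.*

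*Proof.* Let $P$ be a sufficiently large polylogarithmic factor.

(a) Take $\alpha=P\kappa^{2/3}$ and $\gamma=P\kappa^{2/5}$. Then $\gamma\ge\alpha$ and $F=O(P)$, so $\kappa^2\Psi=O(P^{-2})$.

(b) The exponential mechanism on a net of the ball is $\varepsilon/2$-DP and w.h.p. returns a point of suboptimality $\tilde O(d/(n\varepsilon))$ [LUW24, Section 4]. Run Algorithm 2 from that point with the remaining budget, $\alpha=P\alpha_0$ and $\gamma=P\alpha_0^{3/5}$. We have $\kappa\le\alpha_0\le1$ and $\kappa^2F=\tilde O(P\alpha_0^3)$, so $\kappa^2\Psi=\tilde O(P^{-2})$. ∎

## 5 Conclusion

With constant parameters and the usual calibration, noisy SGD has exponent exactly $1/2$ if it returns an iterate, and exactly $4/7$ if it may post-process the iterates. With smooth losses, the curvature tolerance can be reduced from $\alpha^{1/2}$ to $\alpha^{3/5}$ at the best known gradient tolerance $\alpha$. It remains open whether an efficient private algorithm can beat the gradient exponent $2/3$ with smooth losses, or $4/7$ without them.

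## Appendix A: Convergence of Noisy SGD

### A.1 Controlling the Noise

*Proof of Lemma 2.3.* Write $\phi=\phi_\mu$. The eigenvalues of $\nabla^2\phi(u)$ are $\mu^2\cosh(\mu\|u\|)$ and $\mu\sinh(\mu\|u\|)/\|u\|$. Thus $0\preceq\nabla^2\phi(u)\preceq\mu^2\phi(u)I$. Also $\phi(u+w)\le e^{\mu\|w\|}\phi(u)$.

(a) For bounded mean-zero $X$, Taylor's formula gives
$$\frac{\mathbb E\phi(u+X)}{\phi(u)}\le1+\int_0^1(1-\theta)\mu^2s^2e^{\theta\mu s}\,d\theta=e^{\mu s}-\mu s\le e^{\mu^2s^2}.$$
For Gaussian $X$, let $p(\theta)=\mathbb E\phi(u+\sqrt\theta X)$. Then
$$p'(\theta)=\tfrac12\mathbb E\operatorname{tr}\big(\Sigma\nabla^2\phi(u+\sqrt\theta X)\big)\le\tfrac12\mu^2\operatorname{tr}(\Sigma)\,p(\theta),$$
and we integrate over $[0,1]$.

A minibatch error sampled with replacement is a sum of $B$ independent $G/B$-tame vectors. Sampling without replacement can only decrease the expectation of a convex function of the sum. This is [Hoe63, Theorem 4], whose proof applies unchanged to vectors.

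(b) Convexity of $\ln\cosh$ gives $\phi(M_tu)\le\phi(u)^q$. By Jensen's inequality, $\mathbb E\phi(u_{t+1})\le e^{\mu^2s^2}(\mathbb E\phi(u_t))^q$. So $\mathbb E\phi(u_t)\le e^{\mu^2S}$, where $S=s^2\sum_{j<t}q^j$. Markov's inequality gives $\mathbb P[\|u_t\|>z]\le2e^{\mu^2S-\mu z}$. Take $z=\sqrt{\iota S}$ and $\mu=z/(2S)$. ∎

Write the iteration as $x_{t+1}=x_t-\eta(\nabla f(x_t)+\nu_t)$, where $\nu_t=\zeta_t+\xi_t$ and $\zeta_t$ is the minibatch error. For the analysis, let it continue past time $T$. Either $B=n$ and $\zeta_t=0$, or $G^2/B\le\Delta^2/\iota^2$. In both cases, conditionally on the past,
$$\mathbb E\zeta_t=0,\qquad \mathbb E\|\zeta_t\|^2\le\Delta^2/\iota^2,\qquad \nu_t\text{ is }\sqrt d\,\Delta\text{-tame}.\tag{2}$$

Let $H_t=\nabla^2f(x_t)$ and $\lambda_t=\max\{0,-\lambda_{\min}(H_t)\}$. Define the damped response to the noise by
$$u_0=0,\qquad u_{t+1}=(I-\eta A_t)u_t-\eta\nu_t,\qquad A_t=(H_t)_++\gamma I.$$
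Since $\gamma I\preceq A_t\preceq\eta^{-1}I$, we have $\|I-\eta A_t\|\le1-\eta\gamma$.

### A.2 Leaving Saddle Points

**Lemma A.1.** *Suppose that $H=\nabla^2f(a)$ has smallest eigenvalue $-\lambda\le-\gamma/2$. With probability at least $1-e^{-\iota/4}$, the iteration started at $a$ leaves the closed ball of radius $3r$ around $a$ within $2\iota^2/(\eta\lambda)$ steps.*

*Proof.* Let $k=\lceil\iota/(\eta\lambda)\rceil\le2\iota/(\eta\lambda)$. We show that from any starting point in the ball, the iteration leaves the ball within $k$ steps with probability at least $1/4$. Applying the Markov property $\iota$ times then proves the lemma.

**The coupling.** Let $v$ be a unit eigenvector of $H$ for $-\lambda$. Run a second copy $x'_t$ from the same point, with the same minibatches and with noise $\xi_t-2\langle\xi_t,v\rangle v$. The two copies have the same law.

Put $q=1+\eta\lambda\le2$ and $M=(I-\eta H)/q$, so that $\|M\|\le1$ and $Mv=v$. The rescaled difference $z_t=q^{-t}(x_t-x_t')$ satisfies
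$$z_{t+1}=Mz_t-\eta q^{-1}\Gamma_tz_t-\eta q^{-t-1}m_t,$$
where
$$m_t=2\langle\xi_t,v\rangle v+\zeta_t-\zeta'_t,\qquad \Gamma_t=\int_0^1\nabla^2f\big(x'_t+\theta(x_t-x'_t)\big)\,d\theta-H.$$
Let $\bar z_t$ solve the same recursion without the $\Gamma_t$ term, with $\bar z_0=0$. Set
$$V=4\eta^2\Delta^2\sum_{t<k}q^{-2t-2}\ge\eta^2\Delta^2.$$

**The linear part.** By (2), $m_t$ has conditional mean zero and conditional second moment at most $8\Delta^2$. Hence
$$\|\bar z_t\|^2+8\eta^2\Delta^2\sum_{j=t}^{k-1}q^{-2j-2}$$
is a nonnegative supermartingale starting at $2V$. By the maximal inequality, $\max_{t\le k}\|\bar z_t\|\le10\sqrt V$ except with probability $1/50$.

Next, $\langle\bar z_k,v\rangle=Z+Y$. Here $Z\sim\mathcal N(0,V)$ collects the Gaussian terms, and $Y$ is a martingale sum with $\mathbb EY^2\le V/\iota^2$. We have $\mathbb P[|Z|\le\sqrt V/2]\le0.4$ and $\mathbb P[|Y|\ge\sqrt V/4]\le16/\iota^2$. So with probability at least $1/2$,
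$$\max_{t\le k}\|\bar z_t\|\le10\sqrt V\qquad\text{and}\qquad\|\bar z_k\|\ge\sqrt V/4.\tag{3}$$

**The nonlinear part.** Suppose that (3) holds and both copies stay in the ball through time $k$. Then $\|\Gamma_t\|\le3\rho r$. Since $3\rho r\eta k\le12/\iota$,
$$E:=\max_{t\le k}\|z_t-\bar z_t\|\le\frac{12}\iota\max_{t\le k}\|z_t\|\le\frac{12}\iota\big(E+10\sqrt V\big).$$
Thus $E\le\sqrt V/8$. Using $q^k\ge2^{\eta\lambda k}\ge2^\iota$ and the choice of $\iota$,
$$\|x_k-x'_k\|\ge\frac{2^\iota\eta\Delta}8=\frac{2^\iota\,r}{8\,\iota^{7/2}\sqrt{d(1+L/\gamma)}}>6r.$$
This is impossible inside the ball. So on the event (3) at least one copy leaves, and each copy leaves with probability at least $1/4$. ∎

Let $\mathcal E$ be the event that all of the following hold.

* **(E1)** $\|u_t\|\le b$ for all $t\le T$.
* **(E2)** $\big\|\eta\sum_{t=j\tau}^{(j+1)\tau-1}\nu_t\big\|\le r$ for all $j<W$.
* **(E3)** For each $t\le T$ with $\lambda_t\ge\gamma/2$, the iterates move farther than $3r$ from $x_t$ within the next $2\iota^2/(\eta\lambda_t)\le\tau$ steps.

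For (E1), the threshold in Lemma 2.3(b) is at most $\iota\eta^2d\Delta^2/(\eta\gamma)=b^2$. For (E2), it is $\iota\eta^2d\Delta^2\tau=b^2\eta\gamma\tau\le r^2$. Together with Lemma A.1, a union bound gives
$$\mathbb P[\mathcal E]\ge1-5(T+1)e^{-\iota/4}\ge1-\beta.$$

### A.3 Quiet Windows

**Lemma A.2.** *On $\mathcal E$, the average $\bar x$ of every quiet window is an $\alpha$-SOSP.*

*Proof.* Let the window start at $t_0$. By (E3), $\lambda_{t_0}<\gamma/2$. Since $\|\bar x-x_{t_0}\|\le3r$,
$$\lambda_{\min}(\nabla^2f(\bar x))>-\gamma/2-3\rho r\ge-\gamma.$$
Summing the updates over the window and using (E2) gives
$$\Big\|\frac1\tau\sum_t\nabla f(x_t)\Big\|\le\frac{3r+r}{\eta\tau}\le\frac\alpha{\iota^4}.$$
Expand each $\nabla f(x_t)$ around $\bar x$. The linear terms sum to zero, so
$$\Big\|\nabla f(\bar x)-\frac1\tau\sum_t\nabla f(x_t)\Big\|\le\frac\rho{2\tau}\sum_t\|x_t-\bar x\|^2\le\frac\rho{2\tau}\sum_t\|x_t-x_{t_0}\|^2\le\frac{9\alpha}{2\iota^4}.$$
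Hence $\|\nabla f(\bar x)\|<\alpha$. ∎

**Lemma A.3.** *On $\mathcal E$, at least $W/2$ windows are quiet.*

*Proof.* **An auxiliary sequence.** Let $y_t=x_t-u_t$. The noise cancels in its update:
$$y_{t+1}=y_t-\eta(\nabla f(y_t)+e_t),\qquad e_t=\nabla f(x_t)-\nabla f(y_t)-A_tu_t.$$
Expand $\nabla f(y_t)$ around $x_t$. Since $\|H_t-A_t\|=\lambda_t+\gamma$, (E1) gives
$$\|e_t\|\le(\lambda_t+\gamma+\rho b/2)\,b.\tag{4}$$
Write $D_t=y_{t+1}-y_t$. By smoothness and $\eta L\le1$,
$$f(y_{t+1})-f(y_t)\le-\frac{\|D_t\|^2}{2\eta}+\|e_t\|\,\|D_t\|\le-\frac{\|D_t\|^2}{4\eta}+\eta\|e_t\|^2.\tag{5}$$

**Episodes.** Divide time into consecutive episodes, beginning at time $0$. An episode that starts at $t_0$ ends at the first time $t_0+k$ for which $\|x_{t_0+k}-x_{t_0}\|>r$ or $k=\tau$. Call it an *exit* if the first condition holds, and a *timeout* otherwise.

Consider an episode completed by time $T$, and put $\lambda=\lambda_{t_0}$. We claim that
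$$\eta k(\lambda+2\gamma)\le13\iota^2.$$
If $\lambda<\gamma/2$, this follows from $\eta\gamma\tau\le5\iota^2$. Otherwise $\lambda+2\gamma\le5\lambda$, and (E3) gives $\eta k\lambda\le2\iota^2$.

For $t_0\le t<t_0+k$ we have $\lambda_t\le\lambda+\rho r$, so (4) gives $\|e_t\|\le(\lambda+2\gamma)b$. The total error in the episode is therefore
$$\eta\sum_t\|e_t\|^2\le\frac{169\,\iota^4b^2}{\eta k}\le\frac{r^2}{40\eta k}.$$
By (5), a timeout increases $f(y_t)$ by at most $r^2/(40\eta\tau)$.

In an exit, $\|y_{t_0+k}-y_{t_0}\|\ge r-2b$, so $\sum_t\|D_t\|^2\ge r^2/(2k)$ by Cauchy–Schwarz. By (5), an exit decreases $f(y_t)$ by at least
$$\Big(\frac18-\frac1{40}\Big)\frac{r^2}{\eta k}\ge\frac{r^2}{10\eta\tau}.$$

**Counting.** Let $N$ be the number of exits completed by time $T$. There are at most $W$ timeouts, and $y_0=x_0$. Therefore
$$\Big(\frac N{10}-\frac W{40}\Big)\frac{r^2}{\eta\tau}\le f_{\max},$$
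and the choice of $W$ gives $N\le W/2$.

Suppose that no exit ends in $(j\tau,(j+1)\tau]$. The episode containing the step from $j\tau$ to $j\tau+1$ is then a timeout, and all its points are within $2r$ of $x_{j\tau}$. The rest of window $j$ lies in the next episode and stays within $r$ of that episode's first point. So window $j$ is quiet. Hence at most $N$ windows are not quiet. ∎

Lemmas A.2 and A.3 prove Theorem 3.2.

## Appendix B: Proof of Theorem 3.4

In all our instances $f_i=f$ for every $i$. So Assumption 2 holds and the minibatches play no role.

**Quadratics.** For $0<\lambda\le L/2$, choose the origin so that $\|x_0\|^2=f_{\max}/\lambda$, and run the iteration on $\frac\lambda2\|x\|^2$. Put $a=1-\eta\lambda$ and $\theta=\eta d\Delta^2\ge\omega^2\eta T$. Then $x_t\sim\mathcal N(a^tx_0,s_t^2I)$, where
$$ds_t^2=\eta^2d\Delta^2\,\frac{1-a^{2t}}{1-a^2}\ge(1-a^{2t})\frac{\theta}{2\lambda}.$$
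Let $m_t=\mathbb E\|x_t\|^2=a^{2t}f_{\max}/\lambda+ds_t^2$. Since $a^t\ge1-\lambda\eta T$, for all $t\le T$ we have
$$\lambda m_t\ge\min\{f_{\max},\theta/2\},\qquad\text{and}\qquad \lambda m_t\ge f_{\max}/4\ \text{ if }\lambda\eta T\le\tfrac12.\tag{6}$$

We claim that $\mathbb P[\|x_t\|^2\le m_t/16]\le e^{-d/8}$. If $\|\mathbb Ex_t\|^2\ge m_t/2$, the event requires a deviation of at least $\|\mathbb Ex_t\|/2\ge s_t\sqrt d/2$ against the direction of the mean. This has probability at most $e^{-d/8}$. Otherwise $ds_t^2\ge m_t/2$. Shifting a centered Gaussian cannot increase the mass of a centered ball, so the probability is at most $\mathbb P[\chi^2_d\le d/8]\le e^{-d/2}$.

By a union bound, with probability at least $4/5$,
$$\|x_t\|^2>m_t/16\quad\text{for all }t\le T.\tag{7}$$

**Part (a).** On the event (7), the squared gradient norm at $x_t$ exceeds $\lambda^2m_t/16$. If $\eta T\ge\sqrt{f_{\max}/L}/\omega$, take $\lambda=L/2$ and use the first bound in (6). Otherwise take $\lambda=\min\{L/2,1/(2\eta T)\}$ and use the second. In both cases
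$$\lambda^2m_t=\Omega\big(\min\{Lf_{\max},\ \omega\sqrt{Lf_{\max}}\}\big).$$

**Part (b).** We hide a perturbation in a ball that the iterates avoid. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Fix a unit vector $e$ and let $\psi(x)=\langle e,x\rangle\varphi(\|x\|^2)$. The derivatives of $\psi$ of orders $0$ to $3$ are bounded in operator norm by an absolute constant $c_\psi\ge1$.

Let $\alpha$ be the claimed lower bound, and put
$$\bar\alpha=4c_\psi\alpha,\qquad R_1=\sqrt{\bar\alpha/\rho},\qquad R_2=\frac{f_{\max}}{64\bar\alpha}.$$
For sufficiently small $c$,
$$R_1\le R_2,\qquad\sqrt{\rho\bar\alpha}\le L/2,\qquad4096\,\bar\alpha^{7/2}\le f_{\max}\sqrt\rho\,\omega^2.\tag{8}$$
For $R\in\{R_1,R_2\}$, let $\lambda=\bar\alpha/R\le L/2$, choose the origin as above, and define
$$f^\pm(x)=\frac\lambda2\|x\|^2\pm\alpha R\,\psi(x/R).$$
These functions are $5\lambda/4$-smooth, and their Hessians are Lipschitz with constant $c_\psi\alpha/R^2\le\rho$. Also $\|x_0\|\ge8R$, so their initial gap is at most $f_{\max}/2+c_\psi\alpha R\le f_{\max}$. Thus Assumption 1 holds.

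No point has gradient norm below $\alpha$ for both functions. If $\|x\|\le R/2$, the two gradients differ by $2\alpha e$. If $\|x\|>R/2$, both have norm at least $\lambda R/2-c_\psi\alpha\ge\alpha$.

It remains to choose $R$ so that $m_t\ge16R^2$, that is, $\lambda m_t\ge16\bar\alpha R$.

* If $\theta\ge32\bar\alpha R_1$, take $R=R_1$ and use the first bound in (6).
* Otherwise take $R=R_2$. By (8),
$$\lambda\eta T\le\frac{64\bar\alpha^2}{f_{\max}}\cdot\frac{32\bar\alpha R_1}{\omega^2}\le\frac12,$$
so the second bound in (6) applies.

Use the same noise for $f^+$, $f^-$ and the quadratic, and the same randomness for the output rule. On the event (7) the iterates never enter the ball of radius $R$, so the trajectories and outputs coincide. The common output fails for $f^+$ or for $f^-$. Hence one of the two has failure probability at least $2/5$. ∎

## Appendix C: Proof of Theorem 4.1

### C.1 Privacy

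Each charge bounds the squared ratio of the sensitivity of its release to the noise scale:

* At level $K$, the sensitivity is at most $4G/n$ by (1), and $G\le Lr_K$.
* At level $k<K$, level $k+1$ has just been processed, so $\|x-a_{k+1}\|\le2r_k$. The sensitivity is at most $4Lr_k/n$, and $Lr_k<G$.
* In Step 3, a release occurs only when $\|w_j\|\le1$, so its sensitivity is at most $2L/n$.

The number of releases is bounded, since the charges are bounded below. So is the number of rounds, since two consecutive gradient steps with the same $g_0$ move $x$ by $4r_0$ and force a refresh.

Fix the signs $\chi$ and two neighboring datasets. Every decision of the algorithm is a function of the earlier releases. Given those releases, let $\mu_j$ be the difference between the two means of release $j$, divided by its noise scale. The budget rule ensures $\sum_j\|\mu_j\|^2\le\varepsilon^2/\iota$ on every run.

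Under the first dataset, the log-likelihood ratio of the transcript is
$$\sum_j\langle\mu_j,Z_j\rangle+\frac12\sum_j\|\mu_j\|^2,$$
where each $Z_j$ is standard Gaussian given the past. The second term is at most $\varepsilon/2$. By the exponential martingale bound, the first exceeds $\varepsilon/2$ with probability at most $e^{-\iota/8}\le\delta$. This proves $(\varepsilon,\delta)$-DP.

### C.2 The Curvature Search

**Lemma C.1.** *Let $H=\nabla^2f(x)$. Except with probability $(2J+1)e^{-\iota/4}$, Step 3 has both of the following properties.*

1. *If it finds a direction $v$, then $v^\top Hv\le-\gamma/4$.*
2. *If it completes without finding a direction, then $\lambda_{\min}(H)>-\gamma$.*

*Proof.* Let $A=H+\frac\gamma2I$. Consider the recursion $w_{j+1}=(I-\eta A)w_j-\eta\xi_j$, with $\xi_j\sim\mathcal N(0,\Delta_2^2I)$, run for $J$ steps without stopping. In an eigenbasis of $A$, the coordinates of $w_j$ are independent centered Gaussians.

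For an eigenvalue $a>0$ we have $\eta a\le1$, so the variance of its coordinate is at most
$$\frac{\eta^2\Delta_2^2}{1-(1-\eta a)^2}\le\frac{\eta\Delta_2^2}{a}.$$
Thus $A_+^{1/2}w_j$ has covariance at most $\eta\Delta_2^2I$. By Lemma 2.3, except with probability $2Je^{-\iota/4}$, every $j\le J$ satisfies
$$w_j^\top Aw_j\le\|A_+^{1/2}w_j\|^2\le\iota\eta d\Delta_2^2=\gamma/4.$$
If $\|w_j\|>1$, this gives $w_j^\top Hw_j\le\gamma/4-\gamma\|w_j\|^2/2\le-\gamma\|w_j\|^2/4$. This is the first property.

If $\lambda_{\min}(H)\le-\gamma$, one coordinate of $w_J$ has standard deviation at least
$$\eta\Delta_2(1+\eta\gamma/2)^{J-1}\ge\frac{2^{\iota-1}}{\sqrt{4\iota d(1+L/\gamma)}}\ge e^{\iota/4}.$$
Hence $\mathbb P[\|w_J\|\le1]\le e^{-\iota/4}$, which gives the second property. ∎

### C.3 Convergence Within the Budget

Let $T'=\lfloor192\iota LF/\alpha^2+2304\iota\rho^2F/\gamma^3\rfloor+1$, and consider the first $T'$ rounds. Write $\chi_jhv_j$ for the $j$-th escape step and $x^{(j)}$ for the point where it is taken. Set $v_j=0$ if there is no such step.

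With probability at least $1-\beta$, all of the following hold.

* **(F1)** Every noise vector in Step 1 has norm at most $\Delta_1\sqrt{d\iota}=\alpha/\iota^{3/2}$.
* **(F2)** Every curvature search has the properties in Lemma C.1.
* **(F3)** For all $i\le i'\le T'$, $\big\|\sum_{j=i}^{i'}\chi_jv_j\big\|\le\sqrt{(i'-i+1)\iota}$.
* **(F4)** For all $m\le T'$, $\sum_{j\le m}\chi_j\langle\nabla f(x^{(j)}),v_j\rangle\,\mathbf 1\{\|\nabla f(x^{(j)})\|\le\alpha\}\le\alpha\sqrt{m\iota}$.

Indeed, $\chi_j$ is drawn after $x^{(j)}$ and $v_j$ are determined, so Lemma 2.3 applies to (F3) and (F4) as well as to (F1). The total failure probability is $O(T'(K+J+T'))\,e^{-\iota/4}\le\beta$. Assume (F1)–(F4) from now on.

**Gradient estimates.** By induction over the refreshes, $g_k-\nabla f(a_k)$ is always a sum of at most $K-k+1$ noise vectors. After Step 1 we have $\|x-a_0\|\le r_0$, so
$$\|g_0-\nabla f(x)\|\le(K+1)\alpha/\iota^{3/2}+Lr_0\le\alpha/4.$$
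In particular, $\|\nabla f(x)\|\le3\alpha/4$ whenever Step 3 is reached. By (F2), a point returned in Step 4 is an $(\alpha,\gamma)$-SOSP. It remains to show that the algorithm returns in Step 4 within $T'$ rounds.

**Descent.** A gradient step has length $p=\alpha/(4L)$, and $\langle\nabla f(x),g_0/\|g_0\|\rangle\ge\alpha/4$. It therefore decreases $f$ by at least $p\alpha/4-Lp^2/2=p\alpha/8$.

By (F2), an escape step changes $f$ by at most
$$\chi h\langle\nabla f(x),v\rangle-\frac{\gamma h^2}8+\frac{\rho h^3}6=\chi h\langle\nabla f(x),v\rangle-\frac{\gamma h^2}{12}.$$
At any time in the first $T'$ rounds, let $\Lambda$ be the total length of the gradient steps so far, and let $m$ be the number of escape steps. By (F4), the linear terms sum to at most
$$h\alpha\sqrt{m\iota}\le\frac{m\gamma h^2}{24}+\frac{6\iota\alpha^2}\gamma.$$
Therefore $\Lambda\alpha/8+m\gamma h^2/24\le f_{\max}+6\iota\alpha^2/\gamma\le6\iota F$, which gives
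$$\Lambda\le\frac{48\iota F}\alpha,\qquad mh^2\le\frac{144\iota F}\gamma,\qquad m\le\frac{2304\,\iota\rho^2F}{\gamma^3}.\tag{9}$$
The total number of steps is $\Lambda/p+m<T'$. So the algorithm either returns in Step 4 or aborts within $T'$ rounds.

**Number of refreshes.** Between two consecutive refreshes at level $k$, the net displacement exceeds $r_k$. So either the gradient steps in that interval have total length more than $r_k/2$, or its $m'$ escape steps have a sum of norm more than $r_k/2$. In the second case, (F3) gives $m'h^2>r_k^2/(4\iota)$.

These intervals are disjoint. Hence the number $N_k$ of refreshes attempted at level $k$ satisfies
$$N_k\le1+\frac{2\Lambda}{r_k}+\frac{4\iota mh^2}{r_k^2},$$
and so
$$N_k\min\{G,Lr_k\}^2\le G^2+2LG\Lambda+4\iota L^2mh^2.\tag{10}$$

**Total charge.** At most $m+1$ curvature searches are started. Since $J\le3\iota/(\eta\gamma)$, each is charged at most
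$$J\Big(\frac{2L}{n\Delta_2}\Big)^2\le\frac{48\,\iota^2dL^2}{n^2\gamma^2}.$$
Sum (10) over the at most $\iota$ levels and apply (9). The total charge of all attempted releases is at most
$$\frac{16\,\iota^5d}{n^2\alpha^2}\big(G^2+2LG\Lambda+4\iota L^2mh^2\big)+\frac{48\,\iota^2dL^2(m+1)}{n^2\gamma^2}=O(\iota^7)\,\varepsilon^2\kappa^2\Psi.$$
Since $\iota^9\kappa^2\Psi\le1$ and $\iota$ exceeds a large constant, this is at most $\varepsilon^2/\iota$. So the algorithm does not abort, and it returns an $(\alpha,\gamma)$-SOSP. ∎
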